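# Sampled-data Systems with Contractive Reduced Models: Loss of Incremental Stability and Its Recovery by Dither or Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a continuous-time plant whose input is produced by $n$ warm-started iterations of a contractive algorithm every $T$ seconds, as in suboptimal model predictive control (MPC). All maps are globally Lipschitz. The reduced model, in which the algorithm is replaced by its fixed point, is contractive. Such a loop is known to be exponentially stable for small $T$. We show that it need not be incrementally stable: one linear-quadratic MPC problem gives a counterexample for every $n$ and every small $T$.

We then recover incremental exponential stability for small $T$, with a single iteration and at any rate below that of the reduced model. If the plant has a Lipschitz Jacobian and the algorithm is semialgebraic, a deterministic measurement dither of amplitude $O(T)$ suffices against all disturbances of a given size. This order of amplitude is optimal. For arbitrary Lipschitz algorithms, a random dither gives the same conclusion in expectation. Finally, without smoothness or dither, the conclusion holds in expectation when the plant is driven by nondegenerate Brownian noise whose intensity is positive and at least a constant times $T$ times the disturbance bound.

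## I. Introduction

An optimization-based controller is often implemented by running a few solver iterations at each sampling time. Chen, Bullo and Dall'Anese [1] describe this as the interconnection of a continuous-time (CT) plant with a discrete-time (DT) system that applies a map $\mathsf G$ a total of $n$ times per sample. Their *reduced model* (RM) is the plant under the exact solution map.

They prove that if $\mathsf G$ and the RM are contractive, then the loop is globally exponentially stable (GES) for every $n$ and all small sampling periods $T$. They obtain contractivity of the loop itself in two cases: for linear systems, and under a small-gain condition that requires a contractive plant. This paper addresses the general case. *Does the real-time implementation of a contracting controller bring any two solutions together?*

*Motivations.* Stability of an equilibrium says little about behavior under persistent inputs. Contracting designs are sought because they have a unique steady-state response, entrain to periodic inputs, and have bounded sensitivity over an infinite horizon [2], [3]. All of these properties compare two solutions. Knowing that the loop stays within $O(T)$ of the RM does not establish them, because a small error need not have a small derivative. The distinction matters in MPC, where constraints make $\mathsf G$ nonsmooth.

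*Connections to the literature.* Stability of an equilibrium under finitely many iterations is established in [1], [4], [5], and in [6] for reduced-order prediction models. Contraction theory is applied to two-time-scale systems in [7], [8], where the nonlinear results bound the distance to the reduced model. See also the operator-theoretic treatment in [9]. Contractivity of exactly solved MPC is studied in [10].

Our tools have several precedents.

- Dither is a classical way to smooth a nonlinearity [11], [12], and randomized smoothing is standard in optimization [13]. Here the object to be smoothed is an unfinished iteration with memory, and the estimate must hold for arbitrarily close solutions.
- Bolte, Pauwels and Vaiter [14] show that derivatives of contractive nonsmooth iterations, including semialgebraic ones, converge for almost every *fixed* parameter. In feedback the parameter moves, and it can remain near the exceptional set. Lemma V.3 below is a quantitative counterpart of their result that is uniform over all scales.
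- That Brownian motion can turn a bound on a function into a bound on its increments is the principle of regularization by noise; see Davie [15]. Contraction induced by common noise in CT systems is studied in [16].

To our knowledge, neither the failure nor the recovery proved here was known for plant–optimizer loops.

*Contributions.* We work under the global Lipschitz and contractivity assumptions of [1].

*(a)* We give a linear-quadratic MPC problem whose RM is $\dot x=-x$, but whose projected-gradient implementation separates nearby solutions like $e^t$. This happens for every $n$ and every $T<1/6$ (Theorem III.1).

*(b)* For plants with Lipschitz Jacobian, we show that a measurement dither of amplitude $O(T)$ restores incremental exponential stability (IES) for small $T$ (Theorem III.3). The distance to the RM remains $O(T)$. By (a), amplitude $o(T)$ is not enough.

*(c)* With no further assumption on the maps, we show that Brownian noise in the plant restores IES in expectation (Theorem III.5). Without other disturbances, one sampling threshold works for all positive noise levels.

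The table summarizes these implications. "Smooth" means having a Lipschitz Jacobian, $W$ bounds the disturbance, and $K$ is a constant.

| Additional hypotheses | Excitation | Conclusion for small $T$ |
|---|---|---|
| none | none | GES [1], but not IES in general |
| plant and $\mathsf G$ smooth | none | IES |
| plant smooth, $\mathsf G$ semialgebraic | deterministic dither, $O(T)$ | IES |
| plant smooth | random dither, $O(T)$ | IES in expectation |
| none | noise of intensity $\sigma>0$, $\sigma\ge KTW$ | IES in expectation |

Section II collects preliminaries and Section III states the results. Section IV applies them to MPC, Section V contains the proofs, and Section VI concludes.

## II. Mathematical Preliminaries

### A. Notation and contractivity

We fix arbitrary norms on $\mathbb R^{n_x}$ and $\mathbb R^{n_z}$, both written $\|\cdot\|$. For $y=(x,z)$ we set $\|y\|=\|x\|+\|z\|$. Euclidean and Frobenius norms are written $|\cdot|$.

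The logarithmic norm $\mu$ is convex and $1$-Lipschitz, and $\|e^{tA}\|\le e^{t\mu(A)}$ for $t\ge0$. For a Lipschitz vector field $F$, the one-sided Lipschitz constant is $\mathsf{osLip}(F)=\operatorname{ess\,sup}_x\mu(DF(x))$. If $\mathsf{osLip}(F)\le-\zeta$, then solutions of $\dot x=F(x)+u$ with inputs $u,\bar u$ satisfy [3]
$$\|x(t)-\bar x(t)\|\le e^{-\zeta t}\|x(0)-\bar x(0)\|+\int_0^te^{-\zeta(t-s)}\|u-\bar u\|\,ds. \tag{1}$$

**Definition 1 (IES).** A system with given input signals is *incrementally exponentially stable* if, for each bounded set of initial states, there are $C,c>0$ such that any two solutions starting in that set satisfy
$$\|y(t)-\bar y(t)\|\le Ce^{-ct}\|y(0)-\bar y(0)\|,\qquad t\ge0 .$$

The discrete-time contractivity of [1] is stronger. It asks for $C=1$ at the sampling times, in some norm.

### B. Semialgebraic maps

A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. A map is semialgebraic if its graph is. We use four standard facts [17].

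- **(S1)** Sets defined from semialgebraic sets by first-order formulas are semialgebraic.
- **(S2)** A semialgebraic map on $E\subset\mathbb R^d$ is $C^1$ on an open semialgebraic set contained in $E$ whose complement in $E$ has measure zero.
- **(S3)** A semialgebraic family of nonempty sets has a semialgebraic selection.
- **(S4)** For each semialgebraic family of real functions of one variable there is a number $N_0$ with the following property. The domain of every member is a union of at most $N_0$ points and intervals, on each of which the member is continuous and monotone.

## III. Incremental Stability of the CT–DT Interconnection

### A. Model setup and assumptions

We add a disturbance $w$, a noise of intensity $\sigma\ge0$ and a dither $d_k$ to the model of [1]:
$$\begin{aligned}
dx&=\big(f(x,z)+w(t)\big)\,dt+\sigma\,d\beta(t),\\
z_k&=\mathsf G^n\big(x(kT)+d_k,\;z_{k-1}\big),\qquad k\ge1,\\
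z(t)&=z_k,\qquad t\in[kT,(k+1)T).
\end{aligned}\tag{2}$$
Here $\mathsf G^n(x,\cdot)$ is the $n$-fold composition of $\mathsf G(x,\cdot)$, and $\beta$ is a standard Brownian motion in $\mathbb R^{n_x}$. The initial state $y(0)=(x(0),z_0)$ and the measurable signal $w$ are deterministic. The system of [1] has $w=0$, $\sigma=0$ and $d=0$.

**Assumption 1 (Lipschitz maps and contractive algorithm).** The maps $f$ and $\mathsf G$ are globally Lipschitz and vanish at the origin. There is $q\in(0,1)$ such that $\mathsf G(x,\cdot)$ is $q$-Lipschitz for every $x$.

Let $z^*(x)$ be the fixed point of $\mathsf G(x,\cdot)$, and put $\kappa=\mathsf{Lip}_x(\mathsf G)/(1-q)$. Summing a geometric series gives, for all $n\ge1$,
$$\|\mathsf G^n(x,z)-\mathsf G^n(\bar x,\bar z)\|\le\kappa\|x-\bar x\|+q\|z-\bar z\|. \tag{3}$$
In particular, $z^*$ is $\kappa$-Lipschitz. The RM is
$$\dot x_{\mathsf r}=F(x_{\mathsf r})+w(t),\qquad F(x):=f(x,z^*(x)).$$

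**Assumption 2 (Contractive RM).** $\mathsf{osLip}(F)\le-\zeta<0$.

### B. A fundamental limitation

Let $x=(a,b)$ and $z=(u,u^+,u^-)$, with Euclidean norms. Consider the plant
$$\dot a=u+u^++u^-,\qquad \dot b=b+u^+-u^-, \tag{4}$$
in which $u^+,u^-\ge0$ are two opposing one-sided actuators. The controller minimizes
$$J(x,z)=\tfrac12(u+u^++u^-+a)^2+\tfrac12(u^+-u^-+4b)^2+\tfrac12(u^+)^2+\tfrac12(u^-)^2$$
over $\mathcal Z=\mathbb R\times\mathbb R_{\ge0}^2$, using the projected gradient map
$$\mathsf G(x,z)=\operatorname{proj}_{\mathcal Z}\big(z-\tfrac12\nabla_zJ(x,z)\big). \tag{5}$$

The Hessian of $J$ in $z$ has eigenvalues $3$ and $2\pm\sqrt3$, so Assumption 1 holds with $q=\sqrt3/2$. The minimizer satisfies $u+u^++u^-=-a$ and $u^\pm=\max\{0,\mp2b\}$. Hence $F(x)=-x$. Section IV shows that this is a linear-quadratic MPC problem.

**Theorem III.1 (Contractivity is not inherited).** Consider (2), (4), (5) with $w=0$ and $\sigma=0$. Let $n\ge1$, $T\in(0,1/6)$ and $t>0$, and suppose that
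$$\sup_k|d_k|\le \tfrac17\,2^{-n}e^{-4t}\,T .$$
Then there are two distinct initial states of norm at most $3$ for which
$$y(t)-\bar y(t)=e^{t}\big(y(0)-\bar y(0)\big).$$
In particular, the loop without dither is not IES, and it is not discrete-time contractive in any norm. □

The cause is the lag of the solver in $u$. It opens a dead zone of width proportional to $T$ between the two actuators, and inside that zone $b$ receives no feedback.

This example relies on a symmetry of the data. Once disturbances are allowed, the failure can also be robust.

**Example III.2 (Robust failure).** Let $\dot x=x+u^+-u^-+w$ with $u^\pm\ge0$. Apply one projected gradient step of size $1/4$ per sample to
$$\tfrac12(u^+-u^-+4x)^2+\tfrac12(u^+)^2+\tfrac12(u^-)^2 .$$
Again $F(x)=-x$. The update is
$$u_k^\pm=\max\{0,\ \tfrac12u^\pm_{k-1}+\tfrac14u^\mp_{k-1}\mp x(kT)\}.$$

An alternating disturbance, bounded as $T\to0$, sustains the orbit $x(kT)=(-1)^kT$. On this orbit $z_k$ alternates between $(0,4T/3)$ and $(4T/3,0)$. Near it, the net input $v=u^+-u^-$ obeys $v_k=-\frac14v_{k-1}-x(kT)$. The characteristic equation is
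$$\lambda-e^T+(e^T-1)\frac{\lambda}{\lambda+1/4}=0 .$$
Its left side is negative at $1$ and positive at $e^T$, so the orbit is unstable.

All inequalities used are strict. With the constraints $u^\pm\ge0$ kept and $w$ adjusted, the RM stays contractive and the orbit stays unstable under small changes of the coefficients. □

### C. Main results

*1) Recovery by dither.* Example III.2 shows that an oscillation at the sampling frequency can be harmful. We therefore hold each measurement offset for a *block* of $m$ samples, so that the solver can settle. A *period* consists of $M$ blocks, that is, of $P=mM$ samples.

Given $c\in(0,\zeta)$ and $R,W\ge0$, put $r(t)=Re^{-ct}+W$. Given offsets $\vartheta_i\in[0,1]^{n_x}$ and a gain $K$, define
$$d_k=K\,T\,r(jPT)\,\vartheta_{\lceil k/m\rceil}\qquad\text{for } jP<k\le(j+1)P. \tag{6}$$

**Theorem III.3 (Dither of amplitude $O(T)$).** Let Assumptions 1 and 2 hold, let $\sigma=0$, and let $f$ have a $\Lambda$-Lipschitz Jacobian. Fix $c\in(0,\zeta)$ and consider one of the following cases.

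- **(a)** $\mathsf G$ is semialgebraic, and the $\vartheta_i$ run periodically through the grid $\{0,\frac1L,\dots,\frac{L-1}L\}^{n_x}$, where $M=L^{n_x}$.
- **(b)** $\mathsf G$ is arbitrary, and the $\vartheta_i$ are independent and uniform on $[0,1]^{n_x}$.
- **(c)** $\mathsf G$ has a $\Lambda$-Lipschitz Jacobian, and $\vartheta_i=0$.

Then there are positive integers $m,M$ and positive constants $K,T^*,C,\gamma$ such that the following holds for all $n\ge1$, all $R,W\ge0$ with $R+W>0$, and all
$$0<T\le \frac{T^*}{1+\Lambda(R+W)} .$$
Let $y,\bar y$ be solutions with the same dither (6), with initial states of norm at most $Y$, and with disturbances $w,\bar w$ bounded in norm by $W$. Then
$$\mathbb E\|y(t)-\bar y(t)\|\le C\Big(1+\frac{Y}{R+W}\Big)^{\gamma}\Big(e^{-ct}\|y(0)-\bar y(0)\|+\int_0^te^{-c(t-s)}\|w-\bar w\|\,ds\Big). \tag{7}$$
The expectation is needed only in case (b). Moreover, for every realization of the dither and with $x_{\mathsf r}(0)=x(0)$,
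$$\|y(t)\|\le C\big(Ye^{-ct}+r(t)\big),\qquad \|x(t)-x_{\mathsf r}(t)\|\le CT\big(Ye^{-ct}+r(t)\big). \tag{8}$$
In cases (b) and (c), the constants depend only on $c,\zeta,q$, the norms, and the Lipschitz constants of $f$ and $\mathsf G$. In case (a) they also depend on $\mathsf G$. □

**Remark 1 (Choice of $R$).** With $R=0$, the dither in case (a) is periodic and serves all initial states. With $W=0$, the dither dies out and every solution converges exponentially to the origin. In case (a), the disturbances may be chosen with full knowledge of the dither.

**Remark 2 (Sharpness).** By Theorem III.1, no dither of amplitude $o(T)$ yields (7) with constants independent of $T$.

An overshoot is also unavoidable. Start (4) from $z_0=(1,0,0)$ with $x$ near $0$. For any sufficiently small dither, the dead zone is open at the first sample, so a difference in $b$ is multiplied by $e^T$. No norm then contracts at every sample.

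Semialgebraicity cannot simply be dropped from case (a).

**Example III.4 (One Lipschitz algorithm defeats all deterministic dithers).** For integers $j\ge0$, set $\psi(x,2^{-j})=2^{-j}\sin(2^jx)$. Extend $\psi(x,\cdot)$ affinely between these nodes, by zero on $(-\infty,0]$, and as a constant on $[1,\infty)$. Then $\psi(x,s)$ is $1$-Lipschitz in $x$ and $3$-Lipschitz in $s$. With $z=(u,s)$, take
$$\dot x=x+u+w,\qquad \mathsf G(x,z)=\big(2\psi(x,s)-2x,\ s/2\big).$$
Assumption 1 holds in the norm $|u|+24|s|$, and $F(x)=-x$.

Fix $n$, $T$, and any dither with $2\sup|d_k|<W$. Start from $x=u=0$ and $s=2^{-j}$. The last iteration at sample $k$ uses a value $s=\rho_k\le2^{-j}$ that is a power of two.

Choose $w$ piecewise constant so that $x(kT)\in[0,2\pi\rho_k]$ and $x(kT)+d_k\in2\pi\rho_k\mathbb Z$. For large $j$ this is possible with $|w|\le W$. Along this solution, the derivative of $u_k$ with respect to the measurement is zero. Hence $\partial x(t)/\partial x(0)=e^t$, and the loop is not IES. □

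*2) Recovery by noise.* The last result needs neither smoothness nor a change to the controller.

**Theorem III.5 (Noise of any positive intensity).** Let Assumptions 1 and 2 hold, let $d=0$, and fix $c\in(0,\zeta)$. There are positive constants $K,T^*,C,\gamma$ with the following property. Let $n\ge1$, $0<T\le T^*$, $\|w\|\le W$, and let $\sigma>0$ satisfy $\sigma\ge KTW$. Then any two solutions driven by the same $w$ and $\beta$, with initial states of norm at most $Y$, satisfy
$$\mathbb E\|y(t)-\bar y(t)\|\le C\Big(1+\frac{TY}{\sigma}\Big)^{\gamma}e^{-ct}\,\|y(0)-\bar y(0)\|. \tag{9}$$
The constants depend only on $c,\zeta,q$, the norms, and the Lipschitz constants of $f$ and $\mathsf G$. □

For $w=0$, the same threshold and the same rate work for every $\sigma>0$, although IES can fail at $\sigma=0$. The prefactor in (9) cannot be made independent of $\sigma$, since letting $\sigma\to0$ would then contradict Theorem III.1.

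## IV. Application to Model Predictive Control

Consider the plant $\dot x=Ax+B\Pi_1z+w$, where $z$ is a planned input sequence and $\Pi_1$ extracts its first element. After the predicted states are eliminated, the MPC problem reads
$$z^*(x)=\operatorname*{arg\,min}_{z\in\mathcal Z}J(x,z).$$
Assume that:

- $\mathcal Z$ is closed, convex and semialgebraic, and $z^*(0)=0$;
- $J$ is semialgebraic and strongly convex in $z$, uniformly in $x$;
- $\nabla_zJ$ is globally Lipschitz.

This covers quadratic costs with hard polyhedral or ellipsoidal input constraints, together with the soft state constraints used in [1]. For a small step $h$, the map $\mathsf G=\operatorname{proj}_{\mathcal Z}(z-h\nabla_zJ)$ satisfies Assumption 1. It is semialgebraic by (S1).

**Corollary IV.1 (Single-iteration MPC).** Suppose that the exactly solved MPC loop satisfies Assumption 2, and let $c\in(0,\zeta)$. With one projected gradient step per sample and the dither of Theorem III.3(a), the bounds (7) and (8) hold for all $T\le T^*$, where $T^*$ is independent of $R$ and $W$.

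Suppose in addition that $R=0$ and that $w$ is periodic, with period $\Theta$ a multiple of $PT$. Then all solutions converge exponentially to a single $\Theta$-periodic solution.

*Proof.* Apply Theorem III.3 with $\Lambda=0$. In the periodic case, $y(\cdot+\Theta)$ is a solution whenever $y$ is. By (7), the sequence $y(j\Theta)$ is Cauchy. Its limit starts a periodic solution, which attracts all others by (7). ∎

The counterexample (4)–(5) belongs to this class. Take horizon one and prediction step $\Delta=\ln(4/3)$. The exact predictions are
$$\hat a=a+\Delta(u+u^++u^-),\qquad \hat b=(4b+u^+-u^-)/3 .$$
Up to a term independent of $z$,
$$2J=\hat a^2/\Delta+9\hat b^2+(1-\Delta)(u+u^++u^-)^2+(u^+)^2+(u^-)^2 .$$
This is a positive definite terminal cost plus a positive definite input cost. For this problem, no fixed number of iterations gives IES at small $T$, while one iteration with dither does.

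## V. Proofs

Fix $c<c_1<\zeta$. Unless stated otherwise, $C$ denotes a constant that depends only on these rates, $q$, the norms, and the Lipschitz constants of $f$ and $\mathsf G$. Except in Section V-B, $T$ is below a threshold with the same dependence.

We write $x_k=x(kT)$ and $y_k=y(kT)$. For two solutions we write $\xi=x-\bar x$ and $\nu=z-\bar z$.

### A. Useful lemmas

Define
$$e_k=\|z_k-z^*(x_k)\|,\qquad \varphi=f(x,z)-F(x),\qquad v_k=\sup_{0\le s\le T}\Big\|\int_{kT}^{kT+s}(w\,dt+\sigma\,d\beta)\Big\| .$$

**Lemma V.1 (Bounds on one solution).** For $t\in[kT,(k+1)T)$,
$$\|x(t)-x_k\|\le C(T\|y_k\|+v_k),\qquad \|\varphi(t)\|\le C(e_k+T\|y_k\|+v_k). \tag{10}$$
Moreover,
$$e_{k+1}\le qe_k+C\big(T\|y_k\|+v_k+\|d_{k+1}\|\big), \tag{11}$$
$$\|y_k\|\le C\Big(e^{-c_1kT}\|y_0\|+\sum_{i<k}e^{-c_1(k-i)T}v_i+\max_{i\le k}e^{-c_1(k-i)T}\|d_i\|\Big). \tag{12}$$

*Proof.* Grönwall's inequality gives the first bound in (10). The second follows because $\|\varphi\|\le C\|z_k-z^*(x(t))\|$. By (3),
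$$e_{k+1}\le qe_k+\kappa\|x_{k+1}-x_k\|+\kappa\|d_{k+1}\|,$$
which gives (11).

Comparing an Euler step with the flow of $F$ shows that $\|x+TF(x)\|\le(e^{-\zeta T}+CT^2)\|x\|$. Also $\|y_k\|\le C(\|x_k\|+e_k)$. With $q_1=(1+q)/2$, we obtain
$$\begin{aligned}
\|x_{k+1}\|&\le(e^{-\zeta T}+CT^2)\|x_k\|+CTe_k+Cv_k,\\
e_{k+1}&\le q_1e_k+C(T\|x_k\|+v_k+\|d_{k+1}\|).
\end{aligned}$$
Let $c_2=(c_1+\zeta)/2$. For a large constant $C_0$ and small $T$, the quantity $U_k=\|x_k\|+C_0Te_k$ therefore satisfies
$$U_{k+1}\le e^{-c_2T}U_k+C(v_k+T\|d_{k+1}\|).$$
Iterating bounds $\|x_k\|$ by the right side of (12). The recursion for $e_k$ then gives the same bound for $e_k$, because $q_1e^{c_1T}$ is bounded away from $1$. ∎

**Lemma V.2 (Two solutions on a short window).** There is a constant $\tau_0\in(0,1]$ with the following property. Take two solutions with the same Brownian path on a window of length $\tau\in[T,\tau_0]$. Let the window begin at a sampling time, indexed by $0$. Put $\omega=\int\|w-\bar w\|$ over the window, and
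$$S=\|\xi_0\|+T\|\nu_0\|+\omega+\max_k\|d_k-\bar d_k\| .$$
Then, on the window,
$$\|\xi\|\le CS,\qquad\|\nu_k\|\le q^k\|\nu_0\|+CS,\qquad\int(\|\xi\|+\|\nu\|)\le C(\tau S+T\|\nu_0\|).$$

*Proof.* Let $X=\sup\|\xi\|+\max\|d_k-\bar d_k\|$. By (3), $\|\nu_k\|\le q^k\|\nu_0\|+CX$. Integrating the plant equation gives $X\le CS+C\tau X$. Choose $\tau_0$ with $C\tau_0\le1/2$. ∎

Chaining windows shows that, for equal dithers,
$$\|y(t)-\bar y(t)\|\le Ce^{Ct}\Big(\|y(0)-\bar y(0)\|+\int_0^t\|w-\bar w\|\Big). \tag{13}$$

Now let $\mathsf G$ be semialgebraic or $C^1$. Then so is $z^*$. Let $\Omega$ and $\Omega_*$ be open sets of full measure on which $\mathsf G$ and $z^*$, respectively, are $C^1$. We take them semialgebraic in the first case and equal to the whole space in the second.

Call $p\in\Omega_*$ *$(\eta,\rho)$-good* if, with $Z=Dz^*(p)$,
$$|D_x\mathsf G(Q)+D_z\mathsf G(Q)Z-Z|\le\eta\quad\text{for all }Q\in\Omega\text{ with }|Q-(p,z^*(p))|<\rho .$$
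If $p$ is good, any two points $Q,\bar Q$ of this ball with $Q-\bar Q=(\xi,\nu)$ satisfy
$$\|\mathsf G(Q)-\mathsf G(\bar Q)-Z\xi\|\le q\|\nu-Z\xi\|+C\eta\|\xi\|. \tag{14}$$
To see this, note that on $\Omega$
$$D\mathsf G\,(\xi,\nu)-Z\xi=D_z\mathsf G\,(\nu-Z\xi)+(D_x\mathsf G+D_z\mathsf G\,Z-Z)\xi .$$
Integrate along almost every small translate of the segment, and then use continuity.

**Lemma V.3 (Most grid points are good, at every scale).** Let $\mathsf G$ be semialgebraic. There is a constant $N_{\mathsf G}$ such that, for all $x$, all $\delta,\eta,\rho>0$ and all integers $L\ge1$, the fraction of points of $x+\delta\{0,\frac1L,\dots,\frac{L-1}L\}^{n_x}$ that are not $(\eta,\rho)$-good is at most
$$N_{\mathsf G}\Big(\frac{\rho}{\eta\delta}+\frac1L\Big).$$

*Proof.* Let $E$ be the set of points of $\Omega_*$ that are not good. By (S1) and (S3), we can select for each $p\in E$ a point $Q(p)\in\Omega$ that violates the defining inequality, semialgebraically in $(\eta,\rho,p)$. Put
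$$\psi_1(p)=Q(p)-(p,z^*(p)),\qquad \psi_2(p)=\mathsf G(Q(p))-z^*(p).$$
Both maps are bounded by $C\rho$.

By (S2) and the chain rule, at almost every $p\in E$,
$$D\psi_2-D\mathsf G(Q)\,D\psi_1=D_x\mathsf G(Q)+D_z\mathsf G(Q)Z-Z .$$
Hence $\eta\le C(|D\psi_1|+|D\psi_2|)$ almost everywhere on $E$.

By (S4), every component of $\psi_1$ and $\psi_2$ has at most $N_0$ monotone pieces on each line parallel to a coordinate axis. Here $N_0$ is independent of the line and of $(\eta,\rho)$. The absolute value of the derivative along such a line therefore has integral at most $CN_0\rho$. Applying Fubini's theorem on the cube $\mathcal Q=x+\delta[0,1]^{n_x}$ gives
$$\eta\,\operatorname{vol}(E\cap\mathcal Q)\le CN_0\,\rho\,\delta^{n_x-1}.$$

We pass from volume to grid points as in Davenport's principle [18]. The set of all points that are not good differs from $E$ by a null set. After enlarging $N_0$, it meets each coordinate line in at most $N_0$ points and intervals. Replacing the uniform measure by the grid measure in one coordinate thus increases the relative measure of this set by at most $N_0/L$. Doing so for each coordinate in turn proves the lemma. ∎

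### B. Proof of Theorem III.1

Let $(\tilde a,\tilde b)$ be the dithered measurement, and put $s=u+\tilde a$. At $u^+=u^-=0$,
$$\nabla_zJ=(s,\ s+4\tilde b,\ s-4\tilde b).$$
If $s\ge4|\tilde b|$, one iteration keeps $u^\pm=0$ and halves $s$.

Put $\theta=2^{-n}$ and consider the linear system
$$\dot a=u,\qquad\dot b=b,\qquad u_k=\theta u_{k-1}-(1-\theta)\tilde a_k,\qquad u^\pm=0. \tag{15}$$
A solution of (15) also solves (2) as long as $s_k:=u_k+\tilde a_k\ge4|\tilde b_k|$. Indeed, the values of $s$ during the $n$ iterations are at least $s_k$.

First let $d=0$. The sequences $a_k=-\lambda^k$ and $u_k=\alpha\lambda^k$, with $\lambda=1-\alpha T$, solve (15) provided that
$$(\alpha-1)(1-\theta)-\alpha T(\alpha-1+\theta)=0 .$$
The left side is negative at $\alpha=1$. At $\alpha=2$ it is at least $\frac12-3T>0$. So there is a root $\alpha\in(1,2)$, and the equation gives $\alpha-1\ge\theta T$. Since $\lambda\ge1-2T\ge e^{-3T}$, we have $s_k\ge\theta Te^{-3t}$ for $kT\le t$.

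Now keep this initial state and add a dither bounded by $\bar d$. In (15), the change in $u_k$ is at most the largest change in $\tilde a_i$ for $i\le k$. By induction, both are at most $(1+T)^k\bar d\le e^t\bar d$. The assumed bound on $\bar d$ then gives
$$s_k\ge\theta Te^{-3t}-2e^t\bar d>4\bar d .$$
Thus (15) describes the loop on $[0,t]$ for all sufficiently small $|b(0)|$. Two such solutions differ only in $b$, and $b(t)=e^tb(0)$. ∎

### C. Proof of Theorem III.3

Let $\eta\in(0,\tau_0)$ be a small number, to be fixed in Step 4. Step 3 specifies $\varepsilon\le\eta$ and $M$ in terms of $\eta$. Given these, choose in order
$$m_0\ge1\text{ with }q^{m_0}\le\varepsilon,\qquad m\ge m_0/\eta,\qquad K\ge P/\varepsilon,\qquad T^*\le\eta/K .$$
With $\tau=PT$, we then have
$$T\le\eta\tau,\qquad\tau\le KT\le\eta,\qquad\Lambda KT\,r(0)\le\eta .$$
The constants $C$ below do not depend on these choices.

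*Step 1: a priori bounds and reduction to nearby solutions.* We have $v_k\le TW$ and $\|d_k\|\le CKTr(kT)$, with $KT\le1$. Lemma V.1 gives
$$\|y(t)\|\le C\big(Ye^{-c_1t}+r(t)\big),\qquad e_k\le C\big(q^kY+TYe^{-c_1kT}+KTr(kT)\big).$$
Inserting these bounds into (10) and (1) proves (8), with a constant that depends on $K$.

Let $t_0$ be the first multiple of $\tau$ after $1+(c_1-c)^{-1}\ln(1+Y/r(0))$. For small $T$, we have $q^k\le Te^{-c_1kT}$ whenever $kT\ge1$. Hence, from time $t_0$ on,
$$\|y(t)\|\le Cr(t),\qquad e_k\le CKTr(kT). \tag{16}$$

Fix the final time $t$ and subdivide the segment from $(y(0),w)$ to $(\bar y(0),\bar w)$. The bounds $Y$ and $W$ hold along this segment, and the last factor of (7) is additive along it. By (13), it therefore suffices to treat pairs that satisfy $\|\xi(s)\|\le Tr(s)$ for all $s\le t$ and every realization of the dither.

*Step 2: location of the iterates.* Take a period $[j\tau,(j+1)\tau]\subset[t_0,t]$, and number its samples $0,\dots,P$. Expectations in Steps 3 and 4 are conditional on the offsets of earlier periods. Put $\delta=KTr(j\tau)$.

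By (16), both $x$ and $\bar x$ stay within $C\tau r(j\tau)\le C\varepsilon\delta$ of $x_0$. Both $z$ and $\bar z$ stay within $C\delta$ of $z^*(x_0)$.

In a block with offset $\vartheta$, all measurements lie within $C\varepsilon\delta$ of the *center* $p=x_0+\delta\vartheta$. By (3), after $i$ samples of the block the iterates lie within $C(q^i+\varepsilon)\delta$ of $z^*(p)$.

Call the $i$-th sample of a block *late* if $i>m_0$. At a late sample, for both solutions, all $n$ arguments of $\mathsf G$ lie in the open Euclidean ball of radius $C_1\varepsilon\delta$ about $(p,z^*(p))$, for a constant $C_1$. At most $\eta P$ samples are not late.

*Step 3: the average response of the solver.* With $S$ and $\omega$ as in Lemma V.2, put
$$H=\eta\|\xi_0\|+T\|\nu_0\|+\omega .$$
Then $\eta S\le H$, and $\|\xi-\xi_0\|\le CH$ on the period. We claim that
$$\mathbb E\Big\|\sum_{k=1}^P(\nu_k-\bar Z\xi_0)\Big\|\le C(\|\nu_0\|+PH), \tag{17}$$
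where $\bar Z$ is an average of Jacobians $Dz^*(p)$ at points $p$ within $C\delta$ of $x_0$.

*Case (a).* By Lemma V.3, we can choose $\varepsilon$ and $L$ so that all but a fraction $\eta$ of the centers are $(\eta,C_1\varepsilon\delta)$-good. This choice does not depend on $x_0$ or $\delta$.

If the block of sample $k$ has a good center $p$, let $Z_k=Dz^*(p)$. Otherwise let $Z_k$ be the Jacobian at any good center. Let $\bar Z$ be the mean of $Z_1,\dots,Z_P$. Put $g_k=\|\nu_k-Z_k\xi_0\|$ and $g_0=\|\nu_0\|$.

At a late sample of a good block, applying (14) $n$ times gives
$$\|\nu_k-Z_k\xi_k\|\le q\|\nu_{k-1}-Z_k\xi_k\|+C\eta\|\xi_k\| .$$
Hence $g_k\le qg_{k-1}+CH$ there. At the remaining samples, of which there are at most $2\eta P$, inequality (3) gives $g_k\le qg_{k-1}+CS$. Summing over $k$ proves (17).

*Case (c).* Take $\varepsilon=\eta$ and $M=1$. Differentiating the fixed-point equation gives $D_x\mathsf G+D_z\mathsf G\,Z=Z$ at $(x_0,z^*(x_0))$. Since $\Lambda\delta\le\eta$, the center $x_0$ is $(C\eta,C_1\varepsilon\delta)$-good. The argument of case (a) applies.

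*Case (b).* Take $\varepsilon=\eta$ and $M\ge\eta^{-2}$. Fix a block and condition on the earlier offsets. Regard both solutions as functions of the offset $\vartheta$ of this block. Put $h=\xi_0/\delta$, so that $\|h\|\le1$. The estimates of Step 2 for $\bar y$ remain valid, with larger constants, for the offset $\vartheta+h$.

The measurements that produce $z_k(\vartheta)$ and $\bar z_k(\vartheta+h)$ differ by
$$\big(\xi_k(\vartheta)-\xi_0\big)+\big(\bar x_k(\vartheta)-\bar x_k(\vartheta+h)\big).$$
By Lemma V.2, the second term has norm at most $C\tau\|\xi_0\|$. The whole difference is therefore at most $CH$. If $k$ is late and is the $i$-th sample of its block, (3) gives
$$\|z_k(\vartheta)-\bar z_k(\vartheta+h)\|\le q^i\|\nu_{k-i}\|+CH\le q^k\|\nu_0\|+CH .$$

Write $\bar z_k(\vartheta)=z^*(x_0+\delta\vartheta)+\chi(\vartheta)$. By Step 2, $\|\chi\|\le C\varepsilon\delta$. The unit cube and its translate by $h$ have a symmetric difference of volume at most $C\|h\|$. Therefore
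$$\|\mathbb E[\chi(\vartheta+h)-\chi(\vartheta)]\|\le C\varepsilon\|\xi_0\| .$$
In addition,
$$\mathbb E[z^*(x_0+\delta\vartheta+\xi_0)-z^*(x_0+\delta\vartheta)]=\bar Z\xi_0,\qquad \bar Z:=\int_0^1\mathbb E\,Dz^*(x_0+\delta\vartheta+s\xi_0)\,ds .$$
So at late samples, the conditional mean of $\nu_k$ is within $q^k\|\nu_0\|+CH$ of $\bar Z\xi_0$. At the other samples it is within $q^k\|\nu_0\|+CS$.

The block sums of $\nu_k$, minus their conditional means, are $M$ martingale differences. The one for a block beginning at sample $k$ is bounded by $C(mS+q^k\|\nu_0\|)$. By orthogonality, their sum has expected norm at most
$$C(\sqrt M\,mS+\|\nu_0\|)\le C(PH+\|\nu_0\|).$$
This proves (17).

*Step 4: contraction over one period.* Let $A$ and $B$ be the partial Jacobians of $f$ at $(x_0,z^*(x_0))$. Since $\Lambda\delta\le\eta$, Step 2 shows that $\dot\xi$ differs from $A\xi+B\nu+w-\bar w$ by at most $C\eta(\|\xi\|+\|\nu\|)$.

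Integrate over the period, using (17) and Lemma V.2. The plant uses $\nu_0,\dots,\nu_{P-1}$ rather than $\nu_1,\dots,\nu_P$. This adds an error of at most $CT(\|\nu_0\|+S)$, where $T\le\eta\tau$. We obtain
$$\mathbb E\big\|\xi_P-\big(I+\tau(A+B\bar Z)\big)\xi_0\big\|\le C\big(\eta\tau\|\xi_0\|+T\|\nu_0\|+\omega\big).$$

Each matrix $A+B\,Dz^*(p)$ in the average is within $C\eta$ of $DF(p)$. The bound $\mu(DF(p))\le-\zeta$ holds almost everywhere, and hence wherever $z^*$ is $C^1$. Convexity gives $\mu(A+B\bar Z)\le-\zeta+C\eta$. Comparing $I+\tau(A+B\bar Z)$ with the matrix exponential, we get
$$\mathbb E\|\xi_P\|\le(1-\zeta\tau+C\eta\tau)\|\xi_0\|+C_2T\|\nu_0\|+C\omega$$
for a constant $C_2\ge1$. Lemma V.2 and $q^P\le\eta$ also give
$$T\|\nu_P\|\le C\eta\big(\tau\|\xi_0\|+T\|\nu_0\|\big)+C\omega .$$

Let $N=\|\xi\|+2C_2T\|\nu\|$. For $\eta$ small enough, the last two inequalities imply
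$$\mathbb EN_P\le e^{-c\tau}N_0+C\omega .$$

Iterate this from $t_0$ on, using Lemma V.2 for times inside a period. On $[0,t_0]$ use (13), noting that $e^{Ct_0}\le C(1+Y/r(0))^\gamma$. This proves (7) for $\xi$. The recursion $\|\nu_k\|\le q\|\nu_{k-1}\|+\kappa\|\xi_k\|$ then proves it for $\nu$. ∎

### D. Proof of Theorem III.5

*Step 1: a smooth norm.* Replace the norm on $\mathbb R^{n_x}$ by $\int\|Q\xi\|\,\pi(Q)\,dQ$, where $\pi$ is a smooth probability density on matrices, supported near $I$.

The new norm is smooth away from $0$. Indeed, near $\xi_0\neq0$ one can write $\xi=Q_1(\xi)\xi_0$ with $Q_1$ smooth and invertible, and then change variables in the integral.

The new logarithmic norm of a matrix $A$ is at most $\sup\mu(QAQ^{-1})$ over the support of $\pi$. Since $DF$ is bounded, a small support decreases $\zeta$ arbitrarily little, and we keep $\zeta>c_1$. Now $V=\|\cdot\|^2$ has a Lipschitz gradient, and
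$$\nabla V(x-\bar x)\cdot\big(F(x)-F(\bar x)\big)\le-2\zeta V(x-\bar x).$$

*Step 2: one window.* Fix a small $\tau_1\le\tau_0/2$. Take $T$ so small that $T\le\tau_1^4$ and $q^{\tau_1/T}\le\tau_1^2$, and let $\tau=PT\in[\tau_1,2\tau_1]$ with $P$ an integer. Let $N_j$ be the value of $\|\xi\|+\tau^2\|\nu\|$ at time $j\tau$.

Consider the window $[j\tau,(j+1)\tau]$, and measure time from its start. Write $\mathbb E_j$ for expectation conditional on the past. Put $\Phi=\int\varphi$ and $\bar\Phi=\int\bar\varphi$ over the window.

Since $T\|\nu_0\|\le\tau^2N_j$, Lemma V.2 gives
$$\|\xi-\xi_0\|\le C\tau N_j,\qquad\int\|\varphi-\bar\varphi\|\le C\tau N_j,\qquad\|\nu_P\|\le CN_j .$$
The noise cancels in $\xi$, so $\dot\xi=F(x)-F(\bar x)+\varphi-\bar\varphi$. Integrating $\frac{d}{dt}V(\xi)$ yields
$$N_{j+1}^2\le(1-2\zeta\tau+C\tau^2)N_j^2+\nabla V(\xi_0)\cdot(\Phi-\bar\Phi). \tag{18}$$

*Step 3: the last term has a small mean.* Let $\beta_k^*=\sup_{s\le T}|\beta(kT+s)-\beta(kT)|$, so that $v_k\le CTW+C\sigma\beta_k^*$. Summing (10) and (11) over the window and using (12) gives
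$$\|\Phi\|\le CT\Big(\|y_0\|+\sum_{k<P}v_k\Big).$$
The same bound holds for $\bar\Phi$. Since $\mathbb E(\beta_k^*)^2\le CT$, the conditional $L^2$ norms of $\Phi$ and $\bar\Phi$ are at most $C\sigma\Gamma_j$, where
$$\Gamma_j=\frac T\sigma\big(\|y(j\tau)\|+\|\bar y(j\tau)\|+W\big)+\sqrt T .$$

Let $\hat y$ start from $y_0$ and be driven by $\beta+h$, where
$$h(s)=-\min\{s/\tau^2,1\}\,\xi_0/\sigma .$$
Let $\hat\Phi$ be the corresponding integral. Apply Lemma V.2 to $\hat y$ and $\bar y$, treating $\sigma\dot h$ as a disturbance. It shows that $\|\hat x-\bar x\|\le CN_j$ on $[0,\tau^2]$. After time $\tau^2$ the shift has cancelled $\xi_0$, so $\|\hat x-\bar x\|\le C\tau N_j$. By (3), it follows that $\int(\|\hat x-\bar x\|+\|\hat z-\bar z\|)\le C\tau^2N_j$. Thus, for every path,
$$\|\hat\Phi-\bar\Phi\|\le C\tau^2N_j .$$

By the Cameron–Martin formula, $\mathbb E_j\hat\Phi=\mathbb E_j[\Phi\mathcal E]$ for a density $\mathcal E$ with
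$$\mathbb E_j(\mathcal E-1)^2=\exp\big(|\xi_0|^2/(\sigma\tau)^2\big)-1 .$$
There are two cases.

- If $|\xi_0|\le\sigma\tau$, the Cauchy–Schwarz inequality gives $\|\mathbb E_j(\hat\Phi-\Phi)\|\le C\Gamma_j|\xi_0|/\tau$.
- If $|\xi_0|>\sigma\tau$, then directly $\|\mathbb E_j(\Phi-\bar\Phi)\|\le C\sigma\Gamma_j\le C\Gamma_j|\xi_0|/\tau$.

We also always have $\|\Phi-\bar\Phi\|\le C\tau N_j$. With $\Xi_j=\min\{1,\Gamma_j/\tau\}$, these bounds combine to
$$\|\mathbb E_j(\Phi-\bar\Phi)\|\le C(\tau^2+\Xi_j)N_j .$$
Insert this into (18) and fix $\tau_1$ small enough. For a constant $C_3$,
$$\mathbb E_jN_{j+1}^2\le\exp(-2c_1\tau+C_3\Xi_j)\,N_j^2 . \tag{19}$$

*Step 4: summation.* From now on, constants may depend on $\tau_1$. Put $\Sigma_\ell=\sum_{j<\ell}\Xi_j$. By (19), the sequence $N_\ell^2\exp(2c_1\ell\tau-C_3\Sigma_\ell)$ is a supermartingale. The Cauchy–Schwarz inequality gives
$$\mathbb EN_\ell\le N_0\,e^{-c_1\ell\tau}\big(\mathbb E\,e^{C_3\Sigma_\ell}\big)^{1/2}.$$

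By (12) and $TW/\sigma\le1/K$,
$$\Gamma_j\le C\Big(\frac{TY}{\sigma}e^{-c_1j\tau}+\frac1K+\sqrt T+T\sum_{i<jP}e^{-c_1(jP-i)T}\beta_i^*\Big).$$
For $a\ge0$ we have $\sum_j\min\{1,ae^{-c_1j\tau}\}\le C\ln(2+a)$. Therefore
$$\Sigma_\ell\le C\Big(\ln\Big(2+\frac{TY}\sigma\Big)+\ell\Big(\frac1K+\sqrt T\Big)+T\sum_{i<\ell P}\beta_i^*\Big).$$

The variables $\beta_i^*/\sqrt T$ are independent, and their common law has Gaussian tails and does not depend on $T$. Hence $\mathbb E\exp(CT\beta_i^*)\le\exp(C'T^{3/2})$. There are $\ell\tau/T$ such factors, so
$$\big(\mathbb E\,e^{C_3\Sigma_\ell}\big)^{1/2}\le\Big(2+\frac{TY}\sigma\Big)^{\gamma}\exp\Big(C\ell\Big(\frac1K+\sqrt T\Big)\Big).$$

Choose $K$ large and $T^*$ small so that $C(1/K+\sqrt{T^*})\le(c_1-c)\tau_1$. This proves (9) at the times $\ell\tau$. Lemma V.2 extends it to all $t$. ∎

## VI. Conclusions

A contractive reduced model makes a fast real-time implementation stable, but it does not make it incrementally stable. Even in linear-quadratic MPC, faster sampling and more iterations need not remove the failure. For smooth plants, a measurement dither of amplitude $O(T)$ does remove it, deterministically for semialgebraic solvers and in expectation for all Lipschitz ones. Nondegenerate process noise removes it in expectation without any smoothness.

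The results assume global contractivity of both the solver and the reduced model. The constants were not optimized. In particular, the deterministic construction uses a period that is exponential in the state dimension and depends on the semialgebraic complexity of the solver. Shorter deterministic dithers, hard state constraints, and noise that enters only through the input channels remain open.
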